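# Strong Truthfulness for Three Heterogeneous Agents with Pairwise Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly truthful peer prediction mechanism pays more in total for truth-telling than for any other equilibrium, apart from relabelings. Schoenebeck and Yu achieve this with three heterogeneous agents and one question, in a model where the signals are the only source of correlation. We determine how far the guarantee extends when each pair of agents also has **side information**: two arbitrarily correlated variables, independent of the signals and of the other pairs' variables. Signal sets are finite, and priors have full support and give different signals different posteriors.

If two of the agents report only signals, a mechanism that is truthful on Schoenebeck and Yu's class of priors loses the guarantee at **every** prior in that class. We restore it at **almost every** prior with a simple detail-free mechanism that asks for forecasts of forecasts. More generally, against side information reaching $t\ge2$ agents, $t+1$ agents are necessary, and they suffice at almost every prior.

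For three agents we also characterize the priors at which any mechanism has the guarantee, and give one detail-free mechanism that has it at all of them. The noisy parity prior with bias $\delta$ is not among them. Agents who hold only pairwise shared secrets can imitate it without using their signals **if and only if $1/\delta$ is an integer**.

**Keywords:** Peer prediction · Side information · Higher-order beliefs

## 1 Introduction

Peer prediction pays for answers that cannot be checked by rewarding statistical dependence among them. The mechanism does not observe where that dependence comes from. If some agents have something else in common, they may be paid for reporting on that instead.

For example, suppose we ask Alice, Bob and Chloe to rate a restaurant. Bob and Chloe once saw a film that Alice has not seen. They could send in their ratings of the film and never visit the restaurant. Their reports would be correlated in a way that Alice cannot predict, and this is exactly what Differential Peer Prediction (DPP) [16] rewards.

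We look for mechanisms with the following properties.

**Side-Proof** Truth-telling is a strict equilibrium and pays more in total than every other equilibrium, except those that relabel the signals. This holds whatever side information each pair has, provided that it is independent of the signals and across pairs.

**Detail-Free** The mechanism knows neither the prior nor the side information, and cannot sample from either.

**Few Agents, One Question** Three heterogeneous agents answer a single question.

Side information that reaches *all* agents could be a second question with the same prior, so no mechanism can resist it. For three agents, pairs are the largest groups we can hope to handle.

### 1.1 Related Work

| | # agents | Heterogeneous | Strongly truthful | Side-proof |
|---|---|---|---|---|
| Bayesian Truth Serum [14] | ∞ | | ✓ | not analyzed |
| Disagreement [7] | 6 | | symmetric equilibria | not analyzed |
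| DPP [16] | 3 | ✓ | ✓ | no (Theorem 1) |
| Mechanism 1 | 3 | ✓ | almost all priors | almost all priors |
| Mechanism 2 | 3 | ✓ | all rigid priors | all rigid priors (optimal) |

**Single Task Setting** Miller et al. [11] make truth-telling a strict equilibrium when the prior is known. Prelec [14] removes that assumption for large homogeneous populations, and Zhang and Chen [20] do so for three heterogeneous agents. Kong and Schoenebeck [7] rank equilibria by paying for the Hellinger divergence between forecasts, an idea we reuse. The closest work is Schoenebeck and Yu [16]. Their result also covers continuous signals, which we do not treat.

**Cheap Signals** Gao et al. [4] show that coordination on cheap signals can undo peer prediction. The remedies we know of give the designer extra knowledge or many tasks. The single-task mechanism of Kong and Schoenebeck [8] knows a hierarchy of signals. Zhang et al. [21] and Yu and Zhang [19] let the designer sample the cheap signals. These works allow cheap signals that everyone sees and that are correlated with the truth. We exclude those, and in exchange the designer needs no access to the side information.

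**Correlation in Networks** Distinguishing a common cause of three variables from three pairwise causes is studied in causal inference [3, 17], where the joint distribution is observed. We observe one strategic message per agent. Our *imitations* are Gossner's faithful interpretations [5], applied to a prior together with side information. Cryptographers study the two-party version by spectral methods [1, 6].

### 1.2 Our Contributions

- We show that the report format of DPP cannot be made side-proof at any prior of [16] while remaining truthful on that class (Theorem 1).
- We give a one-round mechanism with bounded continuous payments that is side-proof at almost every prior (Theorem 2). It has a version with single-item reports. It extends to $t+1$ agents when side information reaches $t\ge2$ of them, and fewer agents never suffice (Theorem 3).
- We prove that a side-proof mechanism exists at a prior exactly when the prior is *rigid*, and that knowing the prior does not help (Theorem 4).
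- We exhibit priors in the class of [16] at which every truthful mechanism pays as much for ignoring the signals as for reporting them. For these priors we determine when shared secrets are enough for the attack (Theorem 5).

### 1.3 Summary of Our Techniques

**Second-Hand Forecasts** Alice's forecast of Bob's report reflects what Alice and Bob have in common. Chloe knows nothing about their side information, so it averages out of *Chloe's forecast of Alice's forecast*. This second-hand forecast depends only on Chloe's true signal and on the average way Bob garbles his. We pay for the divergence between the two second-hand forecasts about Bob and apply the data processing inequality. Iterated expectations of this kind were studied by Samet [15].

**Imitation** Side information lets agents act as if they had another prior. We show that the resulting order on priors is topologically closed. A real function on priors then represents the order, and a mechanism can pay that function in equilibrium.

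## 2 Preliminaries

### 2.1 Peer Prediction with Side Information

Alice, Bob and Chloe are agents $1,2,3$. We write $i,j,k$ for the agents in any order, and read $i+1$ cyclically. Agent $i$ observes a signal $S_i$ in a finite set $\Omega_i$ with $|\Omega_i|\ge2$. The vector $S$ has common prior $P$, with marginals $P_i$. We write $\Delta(\Omega)$ for the distributions on $\Omega$, and identify an outcome with its point mass.

**Definition 1.** A prior is *relevant* if it has full support and, for each $i$, distinct signals $s\in\Omega_i$ give distinct posteriors $P(\cdot\mid s)$ on $\Omega_j\times\Omega_k$. Let $\mathcal P$ be the open set of relevant priors.

Schoenebeck and Yu use the subclass $\mathcal P_2\subseteq\mathcal P$ of full-support *second order stochastic relevant* priors. These satisfy the following: for every order $i,j,k$ and distinct $s,s'\in\Omega_i$, there is $y\in\Omega_j$ such that $S_k$ has different laws given $(s,y)$ and given $(s',y)$.

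**Definition 2.** *Pairwise side information* consists of a *source* $(X_{ij},X_{ji})$ for each pair $\{i,j\}$, with an arbitrary joint law on standard Borel spaces. The three sources and $S$ are mutually independent. Agent $i$ has the *view* $V_i=(S_i,X_{ij},X_{ik})$. The sources are *shared secrets* if $X_{ij}=X_{ji}$ for every pair.

The agents know these laws. A *mechanism* has standard Borel message spaces $M_i$ and measurable real payments $U_i(m_1,m_2,m_3)$, averaged over its own coins. For each prior $P$ in its domain it specifies injective truthful strategies $\tau_i^P:\Omega_i\to M_i$. Payments do not depend on $P$. In a mechanism with several rounds, a message is a complete plan of answers.

A strategy maps views to distributions over messages, and agents randomize independently. An *equilibrium* is a Bayesian Nash equilibrium, and its *welfare* is the expected sum of payments. A profile is *signal-free* if no strategy depends on the agent's signal. It is a *permutation profile* if, for some permutations $\pi_i$ of $\Omega_i$, each agent almost surely sends $\tau_i^{\pi P}(\pi_i(S_i))$. Here $\pi P$ is the law of the relabeled signals.

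**Definition 3.** A mechanism is *truthful at $P$* if $\tau_i^P(s)$ is always the unique best response of agent $i$ with signal $s$ to truthful peers. It is *side-proof at $P$* if, in addition, for all pairwise side information, every equilibrium has at most the truthful welfare, with equality only for permutation profiles.

Side information does not affect best responses to truthful peers, because it is independent of $S$. Taking constant sources shows that a side-proof mechanism is strongly truthful.

### 2.2 Proper Scoring Rules

For probability vectors $x,y$, the quadratic score is $\mathrm{QS}(x,y)=2\langle x,y\rangle-\|x\|^2\in[-1,1]$. For a random probability vector $Y$,

$$\mathbb E\,\mathrm{QS}(x,Y)=\|\mathbb EY\|^2-\|x-\mathbb EY\|^2. \tag{1}$$

So the unique best forecast is $x=\mathbb EY$. Its expected score is $\|x\|^2$, which can be computed from the forecast itself.

### 2.3 Information Theory

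The Hellinger divergence is $H(u,v)=1-\sum_s\sqrt{u(s)v(s)}$. We use the following standard fact.

**Lemma 1 (Data processing).** *Let $u,v$ be positive probability vectors and $\theta$ a row-stochastic matrix. Then $H(u\theta,v\theta)\le H(u,v)$. If equality holds and rows $s,s'$ of $\theta$ have overlapping supports, then $u(s)/u(s')=v(s)/v(s')$.*

*Proof.* For each column $t$, Cauchy–Schwarz gives $\sqrt{(u\theta)(t)(v\theta)(t)}\ge\sum_s\theta(s,t)\sqrt{u(s)v(s)}$. Equality requires $u/v$ to be constant on $\{s:\theta(s,t)>0\}$. Sum over $t$. ∎

## 3 Second-Hand Forecasts: Side-Proof Peer Prediction Mechanisms

We first show that a new report format is needed, and then give one. The proofs for this section are in Appendix A.

### 3.1 One Expert Is Not Enough

In both DPP mechanisms, Bob and Chloe report signals and Alice makes all the forecasts. (We restrict forecasts to positive vectors, so that log scores are finite.) No change to the payments or to Alice's questions repairs this format.

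**Theorem 1.** *Suppose Bob and Chloe only report signals, so that $M_i=\Omega_i$ and $\tau_i^P$ is the identity for $i=2,3$. Suppose the mechanism is truthful on $\mathcal P_2$. Then for every $P\in\mathcal P_2$, some side information between Bob and Chloe yields a signal-free equilibrium with at least the truthful welfare.*

In this equilibrium, Alice always claims her most profitable signal. Bob and Chloe report on a side source distributed as their signals would be in that event.

### 3.2 The Second-Hand Peer Prediction Mechanism

---
**Mechanism 1** Second-Hand Peer Prediction

1. Each agent $i$ reports four items:
   - a signal $\hat s_i\in\Omega_i$;
   - a forecast $q_i\in\Delta(\Omega_j\times\Omega_k)$ of the other reported signals $\hat s_{-i}$, whose marginals we call $q_{ij}$ and $q_{ik}$;
   - a forecast $r_{ij}\in\Delta(\Omega_j)$ of $q_{kj}$, and a forecast $r_{ik}\in\Delta(\Omega_k)$ of $q_{jk}$.
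2. Her *forecast score* and its *claimed value* are
$$F_i=\mathrm{QS}(q_i,\hat s_{-i})+\mathrm{QS}(r_{ij},q_{kj})+\mathrm{QS}(r_{ik},q_{jk}),\qquad N_i=\|q_i\|^2+\|r_{ij}\|^2+\|r_{ik}\|^2.$$
3. Let $w_{ij}=\min_x q_{ji}(x)$. For $x\in\Omega_i$ and $z\in\Omega_k$, let $g_{ij}(x,z)=w_{ij}\,\mathrm{QS}(q_j(\cdot\mid x),z)$, or $0$ if $w_{ij}=0$. Her *signal score* with expert $j$ is
$$G_{ij}=g_{ij}(\hat s_i,\hat s_k)-\sum_{x,z}q_j(x,z)\,g_{ij}(x,z).$$
4. Her payment is
$$U_i=F_i+G_{ij}+G_{ik}+H(r_{ji},r_{ki})-N_{i+1}.$$
---

The signal score is a source incentive as in [16, 20], centered to have mean zero in equilibrium. The weight $w_{ij}$ makes it continuous. The last two terms of $U_i$ do not depend on agent $i$'s message and only adjust the welfare.

Under truth-telling, agent $i$ with signal $s$ reports $s$, the posterior $P(\cdot\mid s)$, and the second-hand forecasts

$$\rho_{ij}(s):=\sum_{z\in\Omega_k}P(S_k=z\mid S_i=s)\,P(S_j=\cdot\mid S_k=z).$$

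**Definition 4.** A full-support prior is *second-hand relevant* if $s\mapsto(\rho_{ij}(s),\rho_{ik}(s))$ is injective for each $i$.

Such a prior is relevant, because $\rho_{ij}(s)$ and $\rho_{ik}(s)$ are linear images of $P(\cdot\mid s)$.

**Theorem 2.** *Mechanism 1 has bounded continuous payments. It is truthful at every relevant prior and side-proof at every second-hand relevant prior. Its signal-free equilibria have welfare zero.*

**Proposition 1.** *The second-hand relevant priors form an open set of full Lebesgue measure. They include every symmetric full-support prior for which $s\mapsto P(S_2=\cdot\mid S_1=s)$ is injective.*

The key step is the following lemma. Let $\mathbb E_i$ denote conditional expectation given the view $V_i$, and $\bar{\mathbb E}_i$ conditional expectation given only the signal $S_i$.

**Lemma 2 (Erasure).** *For every square-integrable function $f$ of the signals and the sources,*
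$$\mathbb E_i\mathbb E_k\mathbb E_jf=\bar{\mathbb E}_i\bar{\mathbb E}_k\bar{\mathbb E}_jf.$$

*Remark 1 (Single-item reports).* Each payment is a sum of terms that involve at most one item from each agent. We may therefore ask each agent, privately and independently, for one of her four items chosen uniformly at random. A term involving $c$ items is multiplied by $4^c$ and paid only if those items were collected. This is the same game in normal form, so the incentive guarantees are unchanged. Each signal is then collected with probability $1/4$.

### 3.3 More Agents

Now consider $n$ agents. Side information has *reach $t$* if it consists of finitely many sources, mutually independent and independent of $S$, each of which gives correlated observations to at most $t$ agents. Definition 3 extends verbatim.

Place the agents on a cycle. Start a Markov chain at $s\in\Omega_i$ and move through agents $i+1,\dots,i-1$ with transition probabilities $P(S_{l+1}\mid S_l)$. Let $\rho_i^+(s)\in\Delta(\Omega_{i-1})$ be the law of its endpoint. Define $\rho_i^-(s)\in\Delta(\Omega_{i+1})$ by going the other way. A full-support prior is *second-hand relevant* if each map $s\mapsto(\rho_i^+(s),\rho_i^-(s))$ is injective. For $n=3$ this is Definition 4.

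**Theorem 3.** *Let $t\ge2$ and consider side information of reach $t$.*

1. *If $n\le t$, no mechanism is side-proof at any full-support prior.*
2. *If $n\ge t+1$, one mechanism with bounded continuous payments is side-proof at every second-hand relevant prior. These priors form an open set of full measure.*

## 4 Side Information as an Imitation of the Prior

We return to three agents and ask what is possible at the priors that Theorem 2 leaves out.

### 4.1 Rigid Priors

**Definition 5.** Let $P,Q\in\mathcal P$ and $S\sim P$. An *imitation of $Q$ from $P$* consists of pairwise side information and strategies whose outputs $T_i\in\Omega_i$ satisfy

$$\Pr[T_{-i}=\cdot\mid V_i,T_i]=Q(\cdot\mid T_i)\quad\text{almost surely, for each }i. \tag{2}$$

We write $P\succeq Q$ if one exists. The prior $P$ is *rigid* if, in every imitation of $P$ from $P$, each $T_i$ is almost surely a function of $S_i$.

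Condition (2) forces $T\sim Q$. Indeed, the ratio $\Pr[T=t]/Q(t)$ depends only on $t_1$ and also only on $t_2$, so it is constant. In particular, the functions in the definition of rigidity are permutations.

**Theorem 4.** *Consider relevant priors and pairwise side information.*

1. *If $P$ is not rigid, no mechanism is side-proof at $P$, even one designed for $P$ alone.*
2. *There is a single mechanism with bounded payments that is side-proof at every rigid prior. At every relevant prior it is truthful, and no equilibrium has more than the truthful welfare.*

The mechanism has agents name the prior and rewards them for agreeing, in the tradition of Maskin [10]. It is discontinuous, and its purpose is to show that part 1 is tight.

---
**Mechanism 2** Paying for the Imitated Prior

**Require:** a bounded Borel function $W:\mathcal P\to[0,\infty)$.

1. Agent $i$ sends $m_i=(\hat s_i,Q_i,q_i)$, where $\hat s_i\in\Omega_i$, $Q_i\in\mathcal P$ and $q_i\in\Delta((\Omega_j\times\Omega_k)\cup\{\bot\})$. She is *consistent* if $q_i=Q_i(\cdot\mid\hat s_i)$, with no mass on $\bot$. Her truthful message is $(s,P,P(\cdot\mid s))$.
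2. Let $\omega_i=\hat s_{-i}$ if both other agents are consistent and name the prior $Q_i$. Otherwise let $\omega_i=\bot$.
3. Define
$$g_i(m_i,\omega)=\mathrm{QS}(q_i,\omega)+\mathbf 1[\omega\ne\bot]\big(1+\mathrm{QS}(Q_i(\cdot\mid\hat s_i),\omega)\big),\qquad v_i(m_i)=\sum_\omega q_i(\omega)g_i(m_i,\omega).$$
4. Pay
$$U_i=g_i(m_i,\omega_i)-v_{i+1}(m_{i+1})+W(Q_{i+1})\,\mathbf 1[\text{agent }i+1\text{ is consistent}].$$
---

The proof of Theorem 4 is in Appendix B and rests on two lemmas.

**Lemma 3.** *Mechanism 2 is truthful at every $P\in\mathcal P$, with welfare $3W(P)$. In every equilibrium, one of the following holds.*

- *Almost surely no agent is consistent, and the welfare is $0$.*
- *Almost surely all agents are consistent and name one fixed prior $Q$. The reported signals are an imitation of $Q$ from $P$, and the welfare is $3W(Q)$.*

**Lemma 4.** *The relation $\succeq$ is reflexive, transitive, and closed in $\mathcal P\times\mathcal P$.*

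### 4.2 Noisy Parity

For $0<\delta<1$, the *noisy parity* prior on $\{-1,1\}^3$ is

$$P_\delta(s)=\tfrac18(1+\delta s_1s_2s_3).$$

It lies in $\mathcal P_2$, because $\mathbb E[S_k\mid S_i,S_j]=\delta S_iS_j$. Hence DPP is strongly truthful at $P_\delta$ when there is no side information.

**Theorem 5.** *Let $0<\delta<1$.*

1. *There is pairwise side information under which every mechanism that is truthful at $P_\delta$ has a signal-free equilibrium with the same distribution of messages as truth-telling. In particular, $P_\delta$ is not rigid.*
2. *If $1/\delta$ is an integer, shared secrets suffice for this.*
3. *If $1/\delta$ is not an integer, $P_\delta$ has no signal-free imitation using shared secrets. Moreover, some mechanism is truthful at $P_\delta$ and gives truth-telling strictly more welfare than every signal-free equilibrium with shared secrets.*

Thus agents who toss coins in pairs beforehand can collect the truthful payment from any truthful mechanism at bias $1/2$ or $1/3$, without looking at their signals. At bias $2/5$ they can be stopped, however many coins they toss.

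The construction in part 2 adapts the Latin square construction of mutually unbiased bases by Wocjan and Beth [18]. For part 3, we show that an imitation would make $\delta^{-2}$ the rank of an operator, and $\delta$ the value of a finite game with integer payoffs. The proof is in Appendix C.

## 5 Conclusion

Three agents answering one question can be rewarded for the information that links all three, and not for what links only two. At almost every prior, forecasts of forecasts achieve this, while the report format of DPP cannot. Among relevant priors, failure of rigidity is the only obstruction.

We do not have an algorithm that decides rigidity. It is also open whether first-order forecasts from all three agents could replace second-hand forecasts, and what survives when side information is correlated with the signals.

## A Proofs in Sect. 3

### A.1 Proof of Theorem 1

Write $\tau=\tau_1^P$, and let
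$$w(a)=\sum_{b,c}P(b,c\mid a)\sum_iU_i(\tau(a),b,c).$$
The truthful welfare is $\sum_aP_1(a)w(a)$. Let $a^*$ maximize $w$.

Give Bob and Chloe a source $(X_{23},X_{32})$ with law $P(\cdot\mid a^*)$. Let Alice always send $\tau(a^*)$, Bob send $X_{23}$, and Chloe send $X_{32}$. This profile is signal-free and has welfare $w(a^*)$. Alice is best responding, because she faces the same distribution of messages as she does under truth-telling with signal $a^*$.

To check Bob's incentives, define for $0<\varepsilon<1$
$$P_\varepsilon(a,b,c)=\big((1-\varepsilon)\mathbf 1[a=a^*]+\varepsilon P_1(a)\big)P(b,c\mid a).$$
Membership in $\mathcal P_2$ says that certain pairs of parallel lines in the array $P$ are not proportional. Multiplying the array by a positive function of $a$ preserves this, so $P_\varepsilon\in\mathcal P_2$.

Alice has the same posteriors under $P_\varepsilon$ as under $P$. Her best responses are unique, so $\tau_1^{P_\varepsilon}=\tau$. Truthfulness at $P_\varepsilon$ now gives, for all $b,b'$,
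$$\sum_{a,c}P_\varepsilon(a,b,c)\big[U_2(\tau(a),b,c)-U_2(\tau(a),b',c)\big]\ge0.$$
Letting $\varepsilon\to0$ shows that $b$ is a best response for Bob when $X_{23}=b$. The argument for Chloe is the same. ∎

### A.2 Proof of Lemma 2

We prove the statement for $n$ agents. If every source is unseen by at least one agent and $i_1,\dots,i_n$ lists all the agents, then
$$\mathbb E_{i_n}\cdots\mathbb E_{i_1}f=\bar{\mathbb E}_{i_n}\cdots\bar{\mathbb E}_{i_1}f. \tag{3}$$

Both sides are continuous linear maps on $L^2$. So it suffices to take $f=f_0\prod_lf_l$, where $f_0$ is a function of $S$ and $f_l$ is a bounded function of source $l$.

Let $\mathbb E_i^l$ be conditional expectation given what agent $i$ sees of source $l$. By independence, $\mathbb E_if=(\bar{\mathbb E}_if_0)\prod_l\mathbb E_i^lf_l$, which again has product form. Each step preserves the mean of factor $l$. At an agent who does not see source $l$, that factor becomes the constant $\mathbb Ef_l$, and it stays constant afterwards. Hence both sides of (3) equal $(\bar{\mathbb E}_{i_n}\cdots\bar{\mathbb E}_{i_1}f_0)\prod_l\mathbb Ef_l$. ∎

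### A.3 Proof of Theorem 2

The function $g_{ij}$ is continuous where $w_{ij}>0$, and $|g_{ij}|\le w_{ij}$. So the payments are continuous on compact message spaces, and hence bounded. Agent $i$'s forecasts affect $U_i$ only through $F_i$, and her reported signal affects it only through $G_{ij}+G_{ik}$.

**Truthfulness.** Let $P$ be relevant and let agents $j,k$ be truthful. By (1), the truthful forecasts uniquely maximize the expectation of $F_i$.

Suppose agent $i$ has signal $s$ and reports $s'$. By (1), her expected loss in $G_{ij}$ is
$$\mathbb E\Big[w_{ij}\,\big\|P(S_k=\cdot\mid s,S_j)-P(S_k=\cdot\mid s',S_j)\big\|^2\ \Big|\ S_i=s\Big],$$
and $w_{ij}>0$ by full support. Consider the ratio $P(s,y,z)/P(s',y,z)$ for $y\in\Omega_j$ and $z\in\Omega_k$. If the loss in $G_{ij}$ is zero, the ratio does not depend on $z$. If the loss in $G_{ik}$ is also zero, it does not depend on $y$. Then $s$ and $s'$ give the same posterior, so $s'=s$.

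**Welfare in equilibrium.** Fix any side information and any equilibrium. By (1), almost surely
$$q_i=\mathbb E[\hat s_{-i}\mid V_i],\qquad r_{ij}=\mathbb E[q_{kj}\mid V_i].$$
Otherwise agent $i$ would gain by correcting her forecasts while keeping $\hat s_i$. It follows that $\mathbb EF_i=\mathbb EN_i$ and $\mathbb E[G_{ij}\mid V_j]=0$. Only the Hellinger terms remain in the welfare.

Let $\theta_j(s,t)=\Pr[\hat s_j=t\mid S_j=s]$ and $f=\mathbb E[\hat s_j\mid V_j]$. Then $q_{kj}=\mathbb E_kf$, and $\bar{\mathbb E}_jf$ is row $S_j$ of $\theta_j$. Lemma 2 gives
$$r_{ij}=\mathbb E_i\mathbb E_k\mathbb E_jf=\bar{\mathbb E}_i\bar{\mathbb E}_k\bar{\mathbb E}_jf=\rho_{ij}(S_i)\,\theta_j.$$
The welfare is therefore
$$\sum_i\mathbb E\,H\big(\rho_{ji}(S_j)\theta_i,\ \rho_{ki}(S_k)\theta_i\big). \tag{4}$$

In a signal-free equilibrium each $\theta_i$ has equal rows, so (4) is zero. Under truth-telling each $\theta_i$ is the identity. By Lemma 1, no equilibrium has more than the truthful welfare.

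**Strictness.** Let $P$ be second-hand relevant, and suppose (4) equals the truthful welfare. If some $\theta_i$ is not a permutation matrix, then two of its rows $s\ne s'$ have overlapping supports. By Lemma 1 and full support,
$$\frac{\rho_{ji}(y)(s)}{\rho_{ji}(y)(s')}=\frac{\rho_{ki}(z)(s)}{\rho_{ki}(z)(s')}\qquad\text{for all }y\in\Omega_j,\ z\in\Omega_k.$$
Both sides are therefore constant. Bayes' rule gives
$$P_j(y)\,\rho_{ji}(y)(s)=P_i(s)\,\rho_{ij}(s)(y).$$
So the probability vectors $\rho_{ij}(s)$ and $\rho_{ij}(s')$ are proportional, and hence equal. Likewise $\rho_{ik}(s)=\rho_{ik}(s')$. This contradicts Definition 4.

Thus $\hat s_i=\pi_i(S_i)$ almost surely for permutations $\pi_i$. The forecasts are then the truthful ones for $\pi P$, so the equilibrium is a permutation profile. ∎

### A.4 Proof of Proposition 1

We prove the first claim for all $n\ge3$. Take the product, over $i$ and $s\ne s'$, of
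$$\|\rho_i^+(s)-\rho_i^+(s')\|^2+\|\rho_i^-(s)-\rho_i^-(s')\|^2.$$
This is a rational function of the full-support prior $P$, and it is nonzero exactly at the second-hand relevant priors. It suffices to exhibit one such prior.

Choose injective functions $x_i:\Omega_i\to(-1,1)$ with sum zero, and let $v_i>0$ be the average of $x_i^2$. Draw a fair sign $\omega$, and then draw the signals independently with probabilities $(1+\omega x_i(s))/|\Omega_i|$. Then $\mathbb E[x_j(S_j)\mid S_i]=v_jx_i(S_i)$ for $j\neq i$. So $\langle\rho_i^+(s),x_{i-1}\rangle=x_i(s)\prod_{j\ne i}v_j$, which is injective in $s$.

For the second claim, let $K(s,s')=P(S_2=s'\mid S_1=s)$. By symmetry, $\rho_{ij}(s)$ is row $s$ of $K^2$. The matrix $K$ is reversible and hence diagonalizable, so $K$ and $K^2$ have the same left kernel. Since $K$ has distinct rows, so does $K^2$. ∎

### A.5 Proof of Theorem 3

**Part 1.** Use as the source an independent copy $S'$ of $S$. If the mechanism is truthful at $P$, then sending $\tau_i^P(S_i')$ is an equilibrium with the truthful welfare. It is not a permutation profile, because the messages are not functions of the signals.

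**Part 2.** Each agent reports a signal. For each $i$, collect the following forecasts, and score each by $\mathrm{QS}$ against the quantity it predicts.

- Set $r^\pm_{i,0}=\hat s_i$. For $d=1,\dots,n-1$, agent $i\pm d$ reports a forecast $r^\pm_{i,d}\in\Delta(\Omega_i)$ of $r^\pm_{i,d-1}$.
- Each neighbor $j=i\pm1$ forecasts $(\hat s_i,\hat s_{i\mp1})$. This forecast defines $G_{ij}$ as in Mechanism 1.

Let $F_i$ be the sum of agent $i$'s forecast scores, and $N_i$ the sum of the squared norms of her forecasts. Pay
$$U_i=F_i+G_{i,i+1}+G_{i,i-1}+H(r^+_{i,n-1},r^-_{i,n-1})-N_{i+1}.$$

Every forecast predicts only other agents' items, and the last two terms do not depend on agent $i$'s message. Second-hand relevance implies that distinct values of $S_i$ give distinct laws of $(S_{i-1},S_{i+1})$. So the truthfulness argument of A.3 applies with $\{j,k\}=\{i-1,i+1\}$.

In equilibrium, all terms except the Hellinger terms again cancel in expectation. By (3),
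$$r^+_{i,n-1}=\rho^-_{i-1}(S_{i-1})\theta_i,\qquad r^-_{i,n-1}=\rho^+_{i+1}(S_{i+1})\theta_i.$$
Lemma 1 bounds the welfare by its truthful value. Applying Bayes' rule at each step of the chain gives $P_{i\mp1}(y)\,\rho^\mp_{i\mp1}(y)(s)=P_i(s)\,\rho_i^\pm(s)(y)$. As in A.3, equality then forces $\rho_i^\pm(s)=\rho_i^\pm(s')$ whenever rows $s,s'$ of $\theta_i$ overlap. So each $\theta_i$ is a permutation matrix, and the equilibrium is a permutation profile. The claim about measure was proved in A.4. ∎

## B Proofs in Sect. 4.1

We start with an observation that goes back to Gossner [5].

**Lemma 5.** *Let $T$ be an imitation of $Q$ from $P$, and let a mechanism be truthful at $Q$. Then sending $\tau_i^Q(T_i)$ is an equilibrium under $P$ and the imitation's side information. Its messages are distributed as under truth-telling at $Q$.*

*Proof.* By (2), conditional on $(V_i,T_i)$, agent $i$ faces the same distribution of messages as an agent with signal $T_i$ and truthful peers under $Q$. So $\tau_i^Q(T_i)$ is a best response. The second claim holds because $T\sim Q$. ∎

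### B.1 Proof of Lemma 3

Agent $i$'s message affects $U_i$ only through $g_i(m_i,\omega_i)$.

**Truthfulness.** Let the other agents be truthful, and let $p=P(\cdot\mid s)$ be agent $i$'s posterior. If she names $Q_i\ne P$, then $\omega_i=\bot$ and $g_i\le1$. If she names $P$, then by (1) her expected score is
$$1+2\|p\|^2-\|q_i-p\|^2-\|P(\cdot\mid\hat s_i)-p\|^2.$$
By relevance, the truthful message is the unique maximizer, and its score exceeds $1$.

**Equilibria.** The law of $\omega_i$ given $(V_i,m_i)$ depends only on $(V_i,Q_i)$. By (1), in equilibrium $q_i$ almost surely equals this law. Hence $\mathbb Eg_i=\mathbb Ev_i$, and the welfare is
$$\sum_i\mathbb E\big[W(Q_i)\,\mathbf 1[\text{agent }i\text{ is consistent}]\big].$$

Let $Z_i=Q_i$ if agent $i$ is consistent, and $Z_i=*$ otherwise. A consistent agent gives probability zero to $\bot$. So almost surely $Z_1=Z_2=Z_3$. Call the common value $Z$.

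We claim that $Z$ is almost surely constant. Let $Y=h(Z)$ for a bounded measurable $h$. Since $m_1$ and $m_2$ are independent given $V_2$,
$$Y=\mathbb E[h(Z_1)\mid V_2,m_2]=\mathbb E[h(Z_1)\mid V_2].$$
So $Y$ is a function of $V_2$, and by symmetry of each view. Thus $Y=\mathbb E_3\mathbb E_2\mathbb E_1Y=\mathbb E_1\mathbb E_2\mathbb E_3Y$. By Lemma 2, $Y$ is both a function of $S_3$ and a function of $S_1$. Full support makes it constant, which proves the claim.

If $Z=*$, the welfare is zero. If $Z=Q$, the welfare is $3W(Q)$, and $\Pr[\hat s_{-i}=\cdot\mid V_i,m_i]=q_i=Q(\cdot\mid\hat s_i)$, which gives (2). ∎

### B.2 Proof of Lemma 4

For reflexivity, take $T=S$.

**Transitivity.** Let $T$ imitate $Q$ from $P$. Apply an imitation of $R$ from $Q$ to $T$, using fresh independent sources, and call the result $T'$. Let $X_i'$ be agent $i$'s part of the fresh sources.

By (2), $V_i$ is independent of $T_{-i}$ given $T_i$. The second stage uses only $T$ and fresh randomness, so $V_i$ is independent of the whole second stage given $T_i$. Hence
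$$\Pr[T'_{-i}=\cdot\mid V_i,T_i,X_i',T_i']=\Pr[T'_{-i}=\cdot\mid T_i,X_i',T_i']=R(\cdot\mid T_i').$$
Averaging over $T_i$ shows that $T'$ imitates $R$ from $P$.

**Closedness.** We adapt the compactness argument for graph limits [2, 9]. Write $\sigma_i(t_i\mid V_i)$ for the strategies. Since rectangles generate the product $\sigma$-algebra, (2) is equivalent to
$$\mathbb E\Big[\mathbf 1[S_i=s]\,u(X_{ij})\,v(X_{ik})\,\sigma_i(t_i\mid V_i)\Big(\sigma_j(t_j\mid V_j)\sigma_k(t_k\mid V_k)-Q(t_{-i}\mid t_i)\Big)\Big]=0 \tag{5}$$
for all $i,s,t$ and all indicator functions $u,v$.

Suppose $P^\nu\succeq Q^\nu$ and $(P^\nu,Q^\nu)\to(P,Q)\in\mathcal P\times\mathcal P$. We construct an imitation of $Q$ from $P$.

*Step 1: Finite approximations.* Fix $\nu$. Agent $i$'s strategy consists of at most $N=\max_l|\Omega_l|^2$ functions $K(X_{ij},X_{ik})$ with values in $[0,1]$, one for each signal and output. Given finite partitions of her two source spaces, let $\bar K$ be the average of $K$ on each product cell. On null cells use the uniform strategy. Call the partitions *$\varepsilon$-regular* if
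$$\big|\mathbb E[(K-\bar K)\,u(X_{ij})\,v(X_{ik})]\big|\le\varepsilon \tag{6}$$
for each $K$ and all indicators $u,v$. By averaging, (6) then holds for all $[0,1]$-valued $u,v$.

If (6) fails, refine the partitions by the two offending sets. By Cauchy–Schwarz this raises $\sum_K\mathbb E\bar K^2$ by more than $\varepsilon^2$, and that sum is at most $N$. So any partitions have an $\varepsilon$-regular refinement that splits each cell into at most $2^{N/\varepsilon^2}$ parts.

Apply this successively with $\varepsilon=1/d$ for $d=1,2,\dots$, allowing empty cells. Each variable $X^\nu_{ij}$ receives an address $\xi_{ij}^\nu$ in $\Xi=\prod_d\{1,\dots,2^{Nd^2}\}$, a space that does not depend on $\nu$. The averaged strategy $\sigma_i^{\nu,d}$ at level $d$ depends only on $S_i$ and the first $d$ coordinates of her two addresses.

*Step 2: The limit.* Pass to a diagonal subsequence along which two things converge: the probability of each cylinder set under $(\xi^\nu_{ij},\xi^\nu_{ji})$, and each value of each $\sigma_i^{\nu,d}$. By Kolmogorov's extension theorem, the limiting probabilities define three laws on $\Xi\times\Xi$. Take independent sources with these laws, and independent signals $S\sim P$.

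Let $\sigma_i^d=\lim_\nu\sigma_i^{\nu,d}$. The statement that $\sigma_i^{\nu,d}$ is the cell average of $\sigma_i^{\nu,d+1}$ is a polynomial identity in finitely many converging numbers, so it holds in the limit. Thus $(\sigma_i^d)_d$ is a bounded martingale, and it converges almost surely to a strategy $\sigma_i$.

*Step 3: The limit is an imitation.* Let $u,v$ be indicators of cylinders of depth at most $d$. Equation (5) holds in model $\nu$, with $u,v$ applied to the addresses. Expanding the bracket gives four strategy factors. Replace them one at a time by their level-$d$ averages.

Each replacement changes the expectation by at most $1/d$. To see this, condition on $S$ and on the source that the agent in question does not see. The remaining factors form a product of two $[0,1]$-valued functions, one of each source she does see. Average each function over the half of its source that is hidden from her, and apply (6).

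So the left side of (5), with strategies $\sigma^{\nu,d}$, is at most $4/d$ in absolute value. It is a polynomial in finitely many converging numbers. Let $\nu\to\infty$ and then $d\to\infty$. This gives (5) in the limit model for cylinder indicators. Cylinders form a generating $\pi$-system, so (5) holds for all indicators, and $P\succeq Q$. ∎

### B.3 Proof of Theorem 4

**Part 1.** Take an imitation of $P$ from $P$ in which some $T_i$ is not a function of $S_i$. For any mechanism truthful at $P$, Lemma 5 gives an equilibrium with the truthful welfare. Since $\tau_i^P$ is injective, agent $i$'s message is not a function of $S_i$. So this equilibrium is not a permutation profile.

**Part 2.** We choose $W$ to be a utility for $\succeq$ in the sense of Richter and Peleg [12, 13]. Let $B_1,B_2,\dots$ list the closed balls in the simplex that lie in $\mathcal P$ and have rational center and positive rational radius. Define
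$$W(P)=1+\sum_{l\ge1}2^{-l}\,\mathbf 1[P\succeq R\text{ for some }R\in B_l].$$
Since $\succeq$ is closed and $B_l$ is compact, each indicator is that of a closed subset of $\mathcal P$. So $W$ is Borel, with values in $[1,2]$.

If $P\succeq Q$, transitivity shows that each indicator for $P$ is at least the corresponding indicator for $Q$. So $W(P)\ge W(Q)$. By Lemma 3, Mechanism 2 is truthful and no equilibrium has more than the truthful welfare.

Now let $P$ be rigid, and take an equilibrium with welfare $3W(P)>0$. By Lemma 3, its reported signals $T$ imitate some $Q$ with $W(Q)=W(P)$. All the indicators must then agree. Since $P\succeq P$, every $B_l$ containing $P$ contains some $R$ with $Q\succeq R$. Closedness gives $Q\succeq P$.

Compose the two imitations as in B.2, obtaining an imitation $T'$ of $P$ from $P$. By rigidity, $T_i'$ is a permutation of $S_i$. But $S_i$ and $T_i'$ are independent given $T_i$, so $S_i$ is a function of $T_i$. This function maps $\Omega_i$ onto itself and is therefore a bijection. Thus $T_i=\pi_i(S_i)$ for permutations $\pi_i$, and $Q=\pi P$. All agents are consistent and name $Q$, so the equilibrium is a permutation profile. ∎

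## C Proof of Theorem 5

For $Q=P_\delta$, condition (2) says that for every order $i,j,k$,
$$\mathbb E[T_j\mid V_i,T_i]=0,\qquad\mathbb E[T_jT_k\mid V_i,T_i]=\delta T_i. \tag{7}$$
By Lemma 5, parts 1 and 2 follow once we give signal-free strategies satisfying (7).

### C.1 General Side Information

Let $X_{12}$, $X_{13}=X_{31}$ and $X_{23}=X_{32}$ be three independent fair signs. Let $X_{21}=\eta X_{12}$, where $\eta$ is an independent sign with mean $\delta$. Set $T_i=X_{ij}X_{ik}$.

The factor $X_{jk}$ of $T_j$ is fair and independent of $(V_i,X_{ji})$, which gives the first equation in (7). Also $T_1T_2T_3=\eta$, and $\eta$ is independent of each single view, which gives the second. ∎

### C.2 Shared Secrets When $1/\delta$ Is an Integer

Let $\kappa=1/\delta$ and $L=\{(x,y,z)\in\mathbb Z_\kappa^3:x+y+z=0\}$. Choose $x,y,z\in\mathbb Z_\kappa$ and functions $f,g,h:L\to\{-1,1\}$ uniformly and independently. Alice and Bob share $(x,f)$, Bob and Chloe share $(y,g)$, and Chloe and Alice share $(z,h)$.

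Agent $i$ knows two of $x,y,z$. Let $p_i$ be the unique point of $L$ with those two coordinates. The outputs are
$$T_1=h(p_1)f(p_1),\qquad T_2=f(p_2)g(p_2),\qquad T_3=g(p_3)h(p_3).$$

By symmetry it suffices to check (7) for Alice. She knows neither $y$ nor $g$. Averaging over $g$ gives $\mathbb E[T_2\mid V_1]=\mathbb E[T_3\mid V_1]=0$ and
$$\mathbb E[T_2T_3\mid V_1,y]=\mathbf 1[p_2=p_3]\,f(p_2)h(p_3).$$
We have $p_2=p_3$ exactly when $x+y+z=0$, and then both points equal $p_1$. This event has probability $1/\kappa$ given $V_1$. So $\mathbb E[T_2T_3\mid V_1]=\delta T_1$. ∎

### C.3 Shared Secrets When $1/\delta$ Is Not an Integer

Suppose there is a signal-free imitation of $P_\delta$ using secrets $x$ (Alice and Bob), $y$ (Bob and Chloe) and $z$ (Chloe and Alice). We show that $1/\delta$ is an integer.

By (7) and independent randomization, $\delta T_1=\mathbb E[T_2T_3\mid z,x]$. So $T_1=a(z,x)$ for a function $a$ with values $\pm1$. Similarly $T_2=b(x,y)$ and $T_3=c(y,z)$. Almost everywhere,
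$$\mathbb E_y[b\,c]=\delta a,\qquad\mathbb E_z[c\,a]=\delta b,\qquad\mathbb E_x[a\,b]=\delta c. \tag{8}$$

**The number $\delta^{-2}$ is an integer.** Let $A,B,C$ be the Hilbert–Schmidt operators with kernels $a,b,c$. For example, $(A\varphi)(z)=\mathbb E_x[a(z,x)\varphi(x)]$. Then (8) reads
$$BC=\delta A^*,\qquad CA=\delta B^*,\qquad AB=\delta C^*.$$
Hence $A^*AB=\delta(CA)^*=\delta^2B$. Multiplying on the right by $C/\delta$ gives $A^*AA^*=\delta^2A^*$, so every nonzero singular value of $A$ equals $\delta$. The squared singular values sum to $\mathbb E[a^2]=1$. Therefore $A$ has finite rank $d=\delta^{-2}$. The same holds for $B$ and $C$.

**The secrets can be taken finite.** A $d$-dimensional subspace of $L^2$ contains at most $2^d$ functions with values $\pm1$. To see this, take any finite set of such functions and fix representatives of a basis. Outside one null set, each function is $\pm1$ and equals its basis expansion. Choose $d$ remaining points at which the evaluation vectors of the basis are linearly independent. The signs at these points determine the function.

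Almost every row $a(z,\cdot)$ lies in the range of $A^*$, so up to null sets there are finitely many distinct rows. Group the values of $z$ by their row, and the values of $x$ by the signs these rows take at $x$. Then $a$ is almost everywhere constant on each product cell. Do the same for $b$ and $c$, take common refinements, and discard null cells. We may now assume that $x,y,z$ range over finite sets and that (8) holds everywhere.

**The number $\delta$ is rational.** Consider the finite zero-sum game with rows $(z,x)$, columns $y$, and payoff $a(z,x)b(x,y)c(y,z)\in\{-1,1\}$. By the first identity in (8), the law of $y$ gives expected payoff $\delta$ against every row. By the second, the law of $(z,x)$ gives expected payoff $\delta$ against every column. So the game has value $\delta$. This value is the optimum of a linear program with integer coefficients, and is therefore rational.

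Thus $1/\delta$ is a rational number whose square is an integer, so it is an integer.

**The mechanism.** Run Mechanism 2 with $W$ equal to $1$ on $\{P_\gamma:0<\gamma<1,\ 1/\gamma\notin\mathbb Z\}$ and $0$ elsewhere. If $1/\delta$ is not an integer, truth-telling at $P_\delta$ has welfare $3$. By Lemma 3, a signal-free equilibrium with shared secrets and positive welfare would be a signal-free imitation of one of these priors $P_\gamma$. We have just shown that none exists, so every such equilibrium has welfare $0$. ∎
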